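# Optimal Rotation of the Gibbs Sampler for Spherical Normal Mixtures and its Limitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Wang (2002) remarked that the Gibbs sampler stalls on a normal mixture with equidistant means, and that rotating the axes does not repair it. We ask how much a rotation can repair. For a mixture of $N$ normal distributions in $\mathbb R^k$ with common covariance $\sigma^2I$, the random-scan Gibbs sampler has relaxation time $\exp\{(\beta+o(1))D^2/(8\sigma^2)\}$ as $\sigma\to0$. Here $D$ is the length of the longest edge in a minimal spanning tree of the means, and $\beta\in[0,1]$ depends on the axes. For equidistant means, the smallest $\beta$ over all rotations is below $1-8/\pi^2\approx0.189$ and converges to this value as $N\to\infty$. An explicit rotation attains the limit. If the coordinates may also be updated in blocks of size at most $m$, the smallest $\beta$ for equidistant means is exactly $\sin^215^\circ\approx0.067$, provided that $4\le m\le(N-1)/8$ and $k\ge N+3$. For independent standard normal means and single-coordinate updates, it tends to $1-8/\pi^2$ when $1\ll N\ll k$, and to $1/2$ when $N\gg k\gg\log N$. Finally, when $k\ge2N$, every configuration of means admits a rotation with $1-\beta\ge c\sqrt{(\log N)/N}$, and this order cannot be improved.

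**Keywords:** Gibbs sampler, multimodality, reparameterization, blocking, relaxation time, spanning tree, graph energy

**AMS Subject Classification:** Primary 65C05, 60J22; Secondary 05C50, 60B20

## 1. Introduction

The use of a Gibbs sampler on a multimodal density raises three questions about coordinates:

1. How does the time needed to travel between the modes depend on the axes?
2. How far can this time be reduced by rotating the axes, or by grouping them into blocks?
3. Which arrangements of the modes resist rotation most strongly?

The choice of coordinates has mostly been studied for unimodal targets. Roberts and Sahu (1997) treat parameterization and blocking for normal distributions, Tibbits et al. (2014) rotate to estimated principal axes, and Ascolani, Lavenant and Zanella (2024) obtain convergence rates for log-concave densities. Power (2026) and Kwon (2026) study the choice of the scan for given coordinates. For multimodal targets, it is familiar that the axes can decide whether the chain is irreducible; see, for example, Hobert, Robert and Goutis (1997) and Robert and Casella (1999). With two spherical modes the remedy is evident, since one axis can be laid through both.

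Three modes are different. In Example 4 of their paper on random discretization, Fu and Wang (2002) consider three normal components and describe the means as equidistant. They observe that the Gibbs sampler breaks down as the means move apart, and assert that no rotation removes the difficulty. This leaves open how much of the difficulty a rotation can remove, and what happens for more than three equidistant modes. Principal axes give no guidance, because an equally weighted regular simplex has isotropic covariance within its span. We know of no earlier work that determines the best rotation in this setting.

We study mixtures with a common spherical covariance $\sigma^2I$, and measure a choice of axes by the fraction $\beta$ of the exponential barrier that remains as $\sigma\to0$. For equidistant modes, a random rotation in high dimension leaves $\beta$ close to $1$, and placing one mode on each axis gives $\beta=1/2$. We show that the optimum tends to $1-8/\pi^2$ as the number of modes grows. Thus the best rotation reduces the relaxation time to less than its fifth root, although for three or more equidistant modes it remains exponential. Blocks of four coordinates lower the fraction to $\sin^215^\circ$, and larger blocks give no further gain until their size is comparable to the number of modes. Equidistant modes are also far from the worst case. For the worst $N$ modes in dimension at least $2N$, the best rotation removes a fraction of order exactly $\sqrt{(\log N)/N}$.

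Section 2 reduces the relaxation time to a geometric quantity. Section 3 constructs the rotation and proves its asymptotic optimality, and Section 4 gives examples. Section 5 treats blocking and random means, Section 6 treats the worst case, and Section 7 lists what remains open.

## 2. Notations and Preliminary Results

Throughout, the target density on $\mathbb R^k$ is

$$f(x)=\sum_{a=1}^N w_a\,\varphi_\sigma(x-\mu_a),$$

where $N\ge2$, the means $\mu_a$ are distinct, and $\varphi_\sigma$ is the normal density with mean zero and covariance $\sigma^2I$. The weights sum to one, and $w_*=\min_a w_a>0$. We write $\Phi$ for the standard normal distribution function and $u_1,u_2,\ldots$ for the standard unit vectors.

A *scheme* is a list $E_1,\ldots,E_r$ of subspaces, some of which form an orthogonal decomposition of $\mathbb R^k$. Let $\Pi_i$ be the orthogonal projection onto $E_i^\perp$. One step of the Gibbs sampler chooses $i$ uniformly and redraws $x$ from $f$ conditionally on $\Pi_ix$. A *rotation* is the scheme formed by the $k$ axes of an orthonormal basis $e_1,\ldots,e_k$.

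For $X\sim f$, the relaxation time, or inverse spectral gap, is

$$t_{\rm rel}=\sup_g\frac{\operatorname{Var}g(X)}{\mathcal D(g)},\qquad \mathcal D(g)=\frac1r\sum_{i=1}^r\mathbb E\operatorname{Var}\big(g(X)\mid\Pi_iX\big),$$

where $g$ ranges over the nonconstant functions in $L^2(f)$. Clearly $t_{\rm rel}\ge1$.

With $T$ ranging over the spanning trees on $\{1,\ldots,N\}$, define

$$D=\min_T\max_{ab\in T}|\mu_a-\mu_b|,\qquad \Gamma=\min_T\max_{ab\in T}\min_i|\Pi_i(\mu_a-\mu_b)|,\qquad \beta=\frac{\Gamma^2}{D^2}.\tag{1}$$

The quantity $D^2/(8\sigma^2)$ is, to leading order, the depth of the valley of $\log f$ that a sampler with small steps must cross (compare Holley, Kusuoka and Stroock, 1989). We identify an edge $ab$ with the vector $\pm(\mu_a-\mu_b)$. In a tree attaining $\Gamma$, we say that each edge is *served* by a subspace attaining the inner minimum. The minimum of $\beta$ over all rotations is denoted by $\beta^*$.

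The first theorem uses the standard decomposition of a mixture into overlapping components, as in Madras and Randall (2002). Its constants do not depend on the means or on the orientation of the subspaces.

**THEOREM 1** *Let $p=2\Phi(-\Gamma/(2\sigma))$. For every scheme and every $\sigma>0$, the following hold.*

1. $t_{\rm rel}\le 2rN^2/(w_*p)$.
2. $t_{\rm rel}\ge w_*/(4Np)$.

*Consequently $8\sigma^2\log t_{\rm rel}\to\beta D^2$ as $\sigma\to0$.*

**Proof:** Let $Z$ be the component label of $X$, and let $\mathbb E_a$ denote expectation given $Z=a$. If $q_a$ is the density of $\Pi_iX$ given $Z=a$, then

$$\int\min(q_a,q_b)=2\Phi\left(-\frac{|\Pi_i(\mu_a-\mu_b)|}{2\sigma}\right).\tag{2}$$

*Part 1.* Put $S=r\mathcal D(g)$, $g_i=\mathbb E[g\mid\Pi_iX]$ and $\bar g_a=\mathbb E_ag$. Under each component, the projections of $X$ onto the members of an orthogonal decomposition are independent. The Efron–Stein inequality therefore gives $\operatorname{Var}_a g\le\sum_i\mathbb E_a(g-g_i)^2$. Hence $\sum_aw_a\operatorname{Var}_ag\le S$, and for every $i$,

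$$\sum_aw_a\mathbb E_a(g_i-\bar g_a)^2\le2\,\mathbb E(g_i-g)^2+2\sum_aw_a\operatorname{Var}_ag\le4S.$$

Let $ab$ be an edge of a tree attaining $\Gamma$, served by $E_i$. Integrate

$$(\bar g_a-\bar g_b)^2\le2(g_i-\bar g_a)^2+2(g_i-\bar g_b)^2$$

against $\min(q_a,q_b)$. By (2), this gives $p(\bar g_a-\bar g_b)^2\le8S/w_*$. Summing along the tree shows that the range of the $\bar g_a$ is at most $(N-1)\sqrt{8S/(w_*p)}$. Thus

$$\operatorname{Var}g=\sum_aw_a\operatorname{Var}_ag+\operatorname{Var}\bar g_Z\le S+\frac{2(N-1)^2S}{w_*p}\le\frac{2N^2S}{w_*p}.$$

*Part 2.* The graph joining $a$ and $b$ when $\min_i|\Pi_i(\mu_a-\mu_b)|<\Gamma$ is disconnected. Let $A$ be one of its components, let $\xi$ be the indicator of $Z\in A$, and put $g=\mathbb E[\xi\mid X]$. For every $i$, Equation (2) gives

$$\mathbb E\operatorname{Var}(\xi\mid\Pi_iX)\le\int\min\Big(\sum_{a\in A}w_aq_a,\sum_{b\notin A}w_bq_b\Big)\le\sum_{a\in A,\,b\notin A}(w_a+w_b)p\le Np.$$

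The left side equals $\mathbb E\operatorname{Var}(\xi\mid X)+\mathbb E\operatorname{Var}(g\mid\Pi_iX)$. Hence $\mathcal D(g)\le Np$ and

$$\operatorname{Var}g=\operatorname{Var}\xi-\mathbb E\operatorname{Var}(\xi\mid X)\ge w_*/2-Np.$$

This proves the claim when $Np\le w_*/4$. Otherwise it follows from $t_{\rm rel}\ge1$. ■

The choice of axes is thus reduced to minimizing $\beta$. Since the bounds are uniform over rotations, letting the rotation depend on $\sigma$ cannot improve the exponent.

## 3. The Rotation

In this section all distances $|\mu_a-\mu_b|$, $a\ne b$, are equal, which requires $k\ge N-1$. We scale so that $D=\sqrt2$. The differences $\mu_a-\mu_b$ then have the same inner products as the vectors $u_a-u_b$. In particular, two distinct edges have inner product $\pm1$ if they share a vertex, and $0$ otherwise. The rotation is obtained in three steps.

### 3.1. Chaining

List the means in any order, and put $v_j=\mu_{j+1}-\mu_j$ for $j=1,\ldots,N-1$. Let $V$ be the matrix with these columns. The matrix $G=V^{\mathsf T}V$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. For $q=1,\ldots,N-1$, it has the eigenvalue $4\sin^2(q\pi/(2N))$, with unit eigenvector $\big(\sqrt{2/N}\sin(jq\pi/N)\big)_j$.

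### 3.2. Orthogonalization

Let $e_1,\ldots,e_{N-1}$ be the columns of $VG^{-1/2}$. They are orthonormal, and

$$\langle e_j,v_j\rangle=(G^{1/2})_{jj}.\tag{3}$$

This is the symmetric orthogonalization of Löwdin (1950), known in quantum detection as the square-root measurement (Eldar and Forney, 2001).

### 3.3. Sampling

Complete $e_1,\ldots,e_{N-1}$ to an orthonormal basis, and run the Gibbs sampler along its axes.

To compare this rotation with all others, we use the following theorem of Gutman (1977). *Among all trees with a given number of vertices, the path maximizes the sum of the absolute values of the adjacency eigenvalues.* The consequence we draw for incidence matrices is also known in graph theory (Stevanović, 2009).

**THEOREM 2** *Suppose the $N$ means are equidistant and $k\ge N-1$. Then the following hold.*

1. *The rotation constructed above satisfies*
$$\beta\le1-\frac{2}{N^2\sin^2(\pi/(2N))}<1-\frac8{\pi^2}.$$
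2. *Every rotation satisfies*
$$\beta\ge1-\frac12\left(\frac{\cot(\pi/(4N))-1}{N-1}\right)^2\ge1-\frac8{\pi^2}-\frac{0.4}{N-1}.$$
3. *If $N\ge3$, then $\beta^*\ge\sin^215^\circ$, with equality for $N=3$.*

*In particular, $\beta^*\to1-8/\pi^2$ as $N\to\infty$, uniformly in $k\ge N-1$.*

**Proof:** For a rotation, write $\beta=1-\theta^2/2$ with $\theta\ge0$. By (1), $\theta$ is the largest number for which some spanning tree has, for each of its edges $v$, an axis $e$ with $|\langle e,v\rangle|\ge\theta$. Put $\alpha=\pi/(4N)$.

*Part 1.* The spectral decomposition of $G$ gives

$$(G^{1/2})_{jj}=\frac4N\sum_{q=1}^{N-1}\sin(2q\alpha)\sin^2(4jq\alpha).$$

Each summand equals

$$\tfrac12\sin(2q\alpha)-\tfrac14\sin(2q(4j+1)\alpha)+\tfrac14\sin(2q(4j-1)\alpha).$$

For odd $h$, summing a geometric series yields

$$\sum_{q=1}^{N-1}\sin(2qh\alpha)=\tfrac12\big(\cot(h\alpha)-\sin(h\pi/2)\big).\tag{4}$$

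It follows that

$$N(G^{1/2})_{jj}=\cot\alpha+\frac{\cot((4j-1)\alpha)-\cot((4j+1)\alpha)}2=\cot\alpha+\frac{\sin\alpha\cos\alpha}{\sin^2(4j\alpha)-\sin^2\alpha}.$$

The last denominator lies in $(0,\cos^2\alpha]$. Hence

$$(G^{1/2})_{jj}\ge\frac{\cot\alpha+\tan\alpha}{N}=\frac2{N\sin(\pi/(2N))}>\frac4\pi.\tag{5}$$

By (3), the path $v_1,\ldots,v_{N-1}$ proves the claim.

*Part 2.* By (4), $\operatorname{tr}G^{1/2}=\cot\alpha-1$. We must show that

$$\theta\le\frac{\cot\alpha-1}{N-1}.\tag{6}$$

The right side exceeds $4/\pi$ by (5). Fix a tree $T$ attaining $\theta$. If one axis serves two of its edges $v$ and $v'$, then

$$2\theta\le\max_\pm|v\pm v'|\le\sqrt6,$$

and (6) holds because $\sqrt6/2<4/\pi$.

Otherwise the edges are served by distinct axes. Let $V_T$ contain the edges as columns, and let $U$ contain the corresponding axes, with signs chosen to make the inner products nonnegative. Since $U$ has orthonormal columns,

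$$(N-1)\theta\le\operatorname{tr}(U^{\mathsf T}V_T)\le\|V_T\|_*,\tag{7}$$

where $\|\cdot\|_*$ is the sum of the singular values.

The matrix $V_T$ has the same Gram matrix as an oriented incidence matrix of $T$. Since $T$ is bipartite, changes of sign in rows and columns turn the latter into the unsigned incidence matrix $B$. Now

$$\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix}$$

is the adjacency matrix of the tree on $2N-1$ vertices obtained by subdividing every edge of $T$. The absolute values of its eigenvalues sum to $2\|V_T\|_*$. Subdividing a path gives a path, so Gutman's theorem implies

$$\|V_T\|_*\le\operatorname{tr}G^{1/2}=\cot\alpha-1.$$

This proves (6). The numerical bound follows from $\cot\alpha<4N/\pi$, which gives $\theta\le4/\pi+(4/\pi-1)/(N-1)$.

*Part 3.* A tree with $N\ge3$ vertices has two adjacent edges, and their Gram matrix has eigenvalues $1$ and $3$. If they are served by distinct axes, the argument for (7) gives $2\theta\le1+\sqrt3$. If they share an axis, then $2\theta\le\sqrt6<1+\sqrt3$. Hence

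$$\beta\ge\frac{2-\sqrt3}{4}=\sin^215^\circ.$$

For $N=3$, both diagonal entries of $G^{1/2}$ equal $(1+\sqrt3)/2$, so equality is attained. ■

**REMARK 1** The constant has a simple description. On the doubly infinite path with means $u_a$, $a\in\mathbb Z$, the same construction gives

$$e_j=\frac1\pi\sum_a\frac{u_a}{a-j-1/2}.$$

These are the rows of the discrete Hilbert transform, and $\langle e_j,u_{j+1}-u_j\rangle=4/\pi$.

**REMARK 2** The obstruction disappears if two bases are used. The edges $v_1,v_3,\ldots$ are mutually orthogonal, and so are $v_2,v_4,\ldots$. Normalize each family and complete it to a basis. The scheme formed by all $2k$ axes has $\Gamma=0$, so that $t_{\rm rel}\le4kN^2/w_*$ for every $\sigma$.

## 4. Examples

By Theorem 1, $1/p$ measures the relaxation time up to factors depending only on $N$, $r$ and $w_*$. The numbers below are evaluations of this quantity.

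**EXAMPLE 1** The mixture in Example 4 of Fu and Wang (2002) has $\sigma=0.4$ and means $(-3,0)$, $(3,0)$ and $(0,3)$. In the given axes, $\Gamma=3$ and $1/p\approx5.7\times10^3$. These means are in fact not equidistant, since they form a right isosceles triangle. A rotation through $45^\circ$ makes both short sides parallel to axes. Then $\Gamma=0$, and $t_{\rm rel}\le120$ for every $\sigma$. Thus the assertion of Fu and Wang fails for the printed means, while Theorem 2(3) confirms it for the equidistant means they describe.

**EXAMPLE 2** Take an equilateral triangle of side $6$ in the plane, with $\sigma=0.4$. Laying an axis along one side gives $\beta=1/4$ and $1/p\approx5.7\times10^3$. The best rotation makes an angle of $15^\circ$ between each axis and one side, and gives $1/p\approx19$.

**EXAMPLE 3** Take $N\ge3$ equidistant means with $D/\sigma=15$. Table 1 compares four choices. The first row is the limit as $k\to\infty$ with $N$ fixed, because the largest coordinate of a uniform random unit vector tends to zero. The last row uses the scheme constructed in the next section.

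*Table 1.* Remaining fraction of the barrier for equidistant means.

| Scheme | $\beta$ | $1/p$ |
|---|---|---|
| Uniform random rotation, $k\to\infty$ | $1$ | $1.6\times10^{13}$ |
| One mean on each axis, $k\ge N$ | $1/2$ | $8.8\times10^{6}$ |
| Rotation of Section 3 | $<0.1895$ | $<10^3$ |
| Blocks of size at most four, $k\ge N+3$ | $\le0.0670$ | $<20$ |

## 5. Applications

We first combine rotation with blocking. Larger blocks might be expected to reduce the barrier steadily. For equidistant means, however, the optimum is constant over a wide range of block sizes, and it equals the constant of the equilateral triangle.

**THEOREM 3** *Suppose the $N$ means are equidistant, $k\ge N+3$, and $4\le m\le(N-1)/8$. The minimum of $\beta$ over all orthogonal decompositions of $\mathbb R^k$ into subspaces of dimension at most $m$ is $\sin^215^\circ$. It is attained with subspaces of dimension at most four.*

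**Proof:** After a similarity transformation, we may assume $\mu_a=u_a$. Put $t=15^\circ$ and $s=\sin^2t=(2-\sqrt3)/4$.

*Lower bound.* Suppose $\beta<s$. Then each edge of some spanning tree makes an angle smaller than $15^\circ$ with the block serving it. Adjacent edges span lines at an angle of $60^\circ$. If they were served by different blocks, the triangle inequality for angles would give two orthogonal lines at an angle smaller than $15^\circ+60^\circ+15^\circ$. Hence a single block serves the whole tree.

Let $P$ be the projection onto this block. Root the tree, and write $a'$ for the parent of $a$. With sums over the non-root vertices,

$$\sqrt{2(1-s)(N-1)}<\Big(\sum_a|P(u_a-u_{a'})|^2\Big)^{1/2}\le\Big(\sum_a|Pu_a|^2\Big)^{1/2}+\sqrt{N-1}\le\sqrt m+\sqrt{N-1}.$$

This is impossible, since $\sqrt{2(1-s)}=(1+\sqrt3)/2>1+1/\sqrt8$.

*Construction.* In $\mathbb R^4$, the vectors

$$y=\Big(0,\ \frac{3-\sqrt3}6,\ \frac1{\sqrt3},\ -\frac{3+\sqrt3}6\Big),\qquad z=\Big(\sin t,\ \frac{\cos t}{\sqrt3},\ \frac{\cos t}{\sqrt3},\ \frac{\cos t}{\sqrt3}\Big)$$

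are orthonormal. Let $R$ be their span, and let $L$ be its orthogonal complement in $\mathbb R^4$. Taking inner products with $y$ and $z$ gives

$$\begin{aligned}
\operatorname{dist}^2(u_1,L)&=s,\\
\operatorname{dist}^2(u_1-u_2,L)&=\tfrac23s+\tfrac43\sin^2(t-30^\circ)=2s,\\
\operatorname{dist}^2(u_2-u_3,L)&=(\sqrt3-1)^2/4=2s,\\
\operatorname{dist}^2(u_3-u_4,R)&=2-(\sqrt3+1)^2/4=2s,\\
\operatorname{dist}^2(u_4,R)&=1-\tfrac16(2+\sqrt3)-\tfrac1{12}(2+\sqrt3)=s.
\end{aligned}$$

Divide the first $4n$ coordinates, where $n=\lceil N/4\rceil$, into consecutive groups of four. Let $L_i$ and $R_i$ be the copies of $L$ and $R$ in group $i$. Use the blocks

$$L_1,\quad R_1\oplus L_2,\quad\ldots,\quad R_{n-1}\oplus L_n,\quad R_n,$$

together with the remaining coordinate axes.

Consider the path $u_1,\ldots,u_N$. Each edge within a group has squared distance $2s$ from one of these blocks. The edge joining groups $i$ and $i+1$ has squared distance $s+s$ from $R_i\oplus L_{i+1}$. Hence $\Gamma^2\le2s$, and $\beta\le s$. ■

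Exact equidistance is special, but random points in high dimension are nearly equidistant. We use the following bound (Davidson and Szarek, 2001, Theorem II.13). *If $M$ is a $d\times n$ matrix of independent standard normal entries and $t>0$, then*

$$\mathbb P\big(\|M\|>\sqrt d+\sqrt n+t\big)\le e^{-t^2/2}.\tag{8}$$

*If $n\le d$, the same bound holds for the probability that the smallest singular value is below $\sqrt d-\sqrt n-t$.*

**THEOREM 4** *Let the means be independent standard normal vectors in $\mathbb R^k$, and let $N,k\to\infty$. Then, in probability,*

1. *$\beta^*\to1-8/\pi^2$ if $N/k\to0$;*
2. *$\beta^*\to1/2$ if $N/k\to\infty$ and $(\log N)/k\to0$.*

**Proof:** Divide all means by $\sqrt k$, which does not change $\beta^*$.

*Part 1.* Let $M$ have the means as columns. By (8) and its counterpart, $\epsilon=\|(M^{\mathsf T}M)^{1/2}-I\|\to0$ in probability. The polar decomposition of $M$ therefore places each mean within $\epsilon$ of the corresponding member of an orthonormal system. Moving each mean by at most $\epsilon$ changes $D$ and $\Gamma$ by at most $2\epsilon$, for every rotation. The claim follows from Theorem 2.

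*Part 2.* Let $\epsilon$ be the largest absolute entry of $M^{\mathsf T}M-I$, with $M$ as above. Bernstein's inequality and a union bound give $\epsilon\to0$ in probability, so $D^2\to2$.

Take one axis along $\mu_1$. Projection along it sends $\mu_a-\mu_1$ to a vector of length at most $|\mu_a|$. The star centred at $\mu_1$ thus gives $\Gamma^2\le1+\epsilon$.

Conversely, fix an integer $n\ge1$ and suppose $N-1\ge nk$. For any rotation, some axis $e$ serves $n$ edges $v_1,\ldots,v_n$ of a tree attaining $\Gamma$. Orient them so that $\langle e,v_j\rangle\ge0$. We have

$$\langle e,v_j\rangle^2\ge2-4\epsilon-\Gamma^2,\qquad |v_j|^2\le2+4\epsilon,\qquad |\langle v_j,v_{j'}\rangle|\le1+4\epsilon\quad(j\ne j').$$

Therefore

$$n^2(2-4\epsilon-\Gamma^2)\le\Big|\sum_jv_j\Big|^2\le n(n+1)+4n^2\epsilon.$$

This gives $\Gamma^2\ge1-1/n-8\epsilon$, and $n$ was arbitrary. ■

## 6. Curse of Many Modes

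In all the cases above, rotation removes a fixed fraction of the barrier. For general means this fails, even when there are more axes than modes. The next theorem gives the exact order of the improvement that can be guaranteed. Its second part uses random vectors to defeat every basis at once, an idea familiar from information locking (Hayden et al., 2004).

**THEOREM 5** *There are absolute constants $c,C>0$ such that the following hold for all $N\ge2$ and $k\ge2N$.*

1. *Every configuration of $N$ means satisfies $\beta^*\le1-c\sqrt{(\log N)/N}$.*
2. *Some configuration of $N$ means satisfies $\beta^*\ge1-C\sqrt{(\log N)/N}$.*

**Proof:** For any configuration, a basis containing a basis of the span of the edges gives $\beta\le1-1/(N-1)$. Also $\beta\ge0$ always. By adjusting the constants, we may therefore assume that $N$ is large. Put $K=\lceil\sqrt{N\log N}\,\rceil\le N$. Both $K/N$ and $(\log K)/K$ are of order $\sqrt{(\log N)/N}$.

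*Part 1.* Take a spanning tree whose edges have length at most $D$, and let $v_1,\ldots,v_{N-1}$ be their unit directions. It suffices to find an orthonormal basis such that, for every $j$,

$$\max_i\langle e_i,v_j\rangle^2\ge\min\Big\{\frac{\log K}{8K},\ \frac K{4N}\Big\}.\tag{9}$$

Let $E$ be spanned by $K$ leading eigenvectors of $\sum_jv_jv_j^{\mathsf T}$. This matrix has trace $N-1$, so its eigenvalues on $E^\perp$ are at most $N/K$. Write $v_j=h_j+y_j$ with $h_j\in E$ and $y_j\in E^\perp$. For each $j$, either $|h_j|^2\ge1/2$ or $|y_j|^2\ge1/2$.

Choose an orthonormal basis of $E$ uniformly at random. The coordinates of a fixed unit vector of $E$ are distributed as $\zeta/|\zeta|$, where $\zeta$ is standard normal in $\mathbb R^K$. For large $K$,

$$\mathbb P(|\zeta|^2>2K)\le e^{-K/8},\qquad \mathbb P\Big(\max_i\zeta_i^2\le\tfrac12\log K\Big)\le(1-K^{-1/2})^K\le e^{-\sqrt K}.$$

Since $N\le K^2$, a union bound gives a basis of $E$ for which (9) holds whenever $|h_j|^2\ge1/2$.

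Let $Y$ have columns $y_j$, so that $\|Y\|^2\le N/K$. Because $\dim E^\perp\ge N$, there is a polar decomposition $Y=U(Y^{\mathsf T}Y)^{1/2}$ in which $U$ has orthonormal columns $e'_j\in E^\perp$. The inequality $\sqrt x\ge x\sqrt{K/N}$ on $[0,N/K]$ gives

$$\langle e'_j,v_j\rangle=\big((Y^{\mathsf T}Y)^{1/2}\big)_{jj}\ge\sqrt{K/N}\,|y_j|^2.$$

This proves (9) whenever $|y_j|^2\ge1/2$. Combine the two orthonormal systems and complete them to a basis.

*Part 2.* We first choose unit vectors $v_1,\ldots,v_{N-1}\in\mathbb R^K$ such that $|\langle v_j,v_{j'}\rangle|\le0.01$ for $j\ne j'$, and

$$\sum_{j\in S}\langle x,v_j\rangle^2\le\Big(4+\frac{36|S|\log N}K\Big)|x|^2\tag{10}$$

for all $x\in\mathbb R^K$ and all index sets $S$.

To see that such vectors exist, take $v_j=\zeta_j/|\zeta_j|$ with independent standard normal $\zeta_j$. Since $K/\log N\to\infty$, with probability tending to one the bound on inner products holds and all $|\zeta_j|^2\ge K/2$. Apply (8) to each set of $n$ columns $\zeta_j$, with $t=2\sqrt{n\log N}$. The total failure probability is at most $\sum_{n\ge1}N^nN^{-2n}\to0$. Outside this event, every such submatrix has squared norm at most $2K+18n\log N$, which gives (10).

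Regard $\mathbb R^K$ as a subspace of $\mathbb R^k$, and take the means $0,v_1,\ldots,v_{N-1}$. Then $D=1$, since $|v_j-v_{j'}|^2\ge1.98$. Consider any rotation, and suppose $\gamma=1-\Gamma^2>0$. Let $x_i$ be the projection of $e_i$ onto $\mathbb R^K$. Then $|x_i|\le1$ and $\sum_i|x_i|^2=K$.

Call a pair $(i,j)$ *strong* if $|\langle x_i,v_j\rangle|\ge0.45$, and let $n_i$ count the strong pairs with first entry $i$. For large $N$ we have $36(\log N)/K\le0.1$, so (10) gives

$$0.2\,n_i\le4|x_i|^2+0.1\,n_i.$$

Thus there are at most $40K$ strong pairs. For large $N$, the set $J$ of indices $j$ belonging to no strong pair has at least $N/2$ elements.

For $j\in J$, consider an edge at $v_j$ in a tree attaining $\Gamma$, and let $e_i$ serve it. There are two cases.

*Case 1.* The edge joins $v_j$ to $0$. Then $\langle x_i,v_j\rangle^2\ge\gamma$.

*Case 2.* The edge joins $v_j$ to $v_{j'}$. Then $\langle x_i,v_j-v_{j'}\rangle^2\ge1.98-1$. Since $(i,j)$ is not strong, $(i,j')$ must be strong. Moreover, $|v_j-v_{j'}-\tau e_i|^2\le1-\gamma$ for some $\tau\in\mathbb R$. Projecting onto $\mathbb R^K$ gives

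$$\operatorname{dist}^2\big(v_j,\operatorname{span}\{v_{j'},x_i\}\big)\le1-\gamma.$$

Hence $v_j$ has squared inner product at least $\gamma/2$ with a member of any orthonormal basis of this span.

Form a list $z_1,z_2,\ldots$ consisting of all the $x_i$, together with one orthonormal basis of $\operatorname{span}\{v_{j'},x_i\}$ for each strong pair $(i,j')$. Then $|z_q|\le1$ and $\sum_q|z_q|^2\le81K$. By the two cases, $J$ can be partitioned into sets $S_q$ with $\langle z_q,v_j\rangle^2\ge\gamma/2$ for $j\in S_q$. Summing (10) over this partition yields

$$\frac{N\gamma}4\le\sum_q\Big(4+\frac{36|S_q|\log N}K\Big)|z_q|^2\le324K+\frac{36N\log N}K.$$

Therefore $\gamma\le C\sqrt{(\log N)/N}$ for every rotation. ■

## 7. Discussions and Conclusions

For mixtures with a common spherical covariance, the effect of rotating the Gibbs sampler is governed by a spanning tree of the means. With three or more equidistant means, no rotation removes the exponential barrier, but the best one removes more than four fifths of its exponent. The limiting constant arises because the path is extremal among trees, and because sharing an axis between two edges is too costly, as the inequality $\sqrt6/2<4/\pi$ shows. For unfavourable means, the attainable improvement vanishes as the number of modes grows.

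The constructions use the locations of the means. The lower bounds apply however the axes are found, so they also limit any tuning procedure that ends with a fixed orthonormal basis. They do not cover oblique axes or procedures that keep changing the basis, and Remark 2 shows that the latter can behave quite differently.

Several cases remain open. Theorem 2 locates $\beta^*$ to within $0.4/(N-1)$, but does not give its exact value for $N\ge4$. Theorem 3 does not cover blocks of size two or three. Theorem 4 leaves open the regime in which $N$ is proportional to $k$. Components with unequal covariance matrices are not treated here.
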